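# A Return Ticket Reaches the Frontier: Optimally Fair and Accurate Hiring Under Arbitrary LLM Manipulations

Claude

*Autonomous unpublished manuscript*

## Abstract

Job candidates have unequal access to language models that polish resumes. Cohen, Hsieh, Hong and Shen proposed that the employer respond by rewriting each submission again, giving every candidate extra "tickets". We ask whether tickets can achieve the *optimal* trade-off between fairness and accuracy, meaning the trade-off available to an employer with complete knowledge and unlimited computation. We show that no number of forward rewrites suffices. We then introduce the *return ticket*, which samples a plausible original of a given resume, and prove that the two kinds of ticket together approach the entire frontier for every population and every collection of LLMs. With two groups, the worst-case optimality gap after $n$ calls is $\Theta(1/\log n)$, independently of the resume space, and errors in the sampling models do not compound. Polynomially many calls suffice to match the best rule that ignores style. Finally, when candidates best respond to the deployed rule, we find a sharp threshold: tickets can approach the Stackelberg optimum if and only if the employer weighs gains from manipulation at least as heavily as accuracy.

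## 1 Introduction

An automated screener sees the resume that a candidate submits, which may no longer be the resume that the candidate wrote. Two people with the same original can receive different decisions because one of them used a better large language model (LLM). The employer usually cannot tell which model was used, so it cannot apply a separate correction to each group.

Cohen et al. (2025) observed that the employer also has an LLM. Their two-ticket scheme rewrites each submission and keeps the higher score, and their $n$-ticket scheme repeats this step. They prove that this improves fairness and accuracy under a no-false-positives objective. Their analysis assumes that an LLM overwrites all style features and preserves all other features, that LLMs are ordered by stochastic dominance, and that the threshold does not move. They single out the last assumption as one to be removed.

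These results compare ticket schemes with traditional hiring. They do not say how close tickets come to the best possible rule. Finding that rule is a global problem: fairness ties together the decisions on different versions of a resume, and these ties form long chains through the space of texts. A ticket scheme sees only a few samples around one submission. We determine when such local access is enough and what it costs. Our contributions are as follows.

- We formulate hiring with arbitrary stochastic LLMs and black-box tickets (Section 4).
- We show that forward rewrites can force a choice between unfairness and a coin flip, even when a perfectly fair and informative rule exists (Section 5).
- We introduce the **Round-Trip scheme**, which adds return tickets. For a fixed number of groups, it comes within $\epsilon$ of the optimal rule with $2^{O(1/\epsilon)}$ calls per candidate. It needs no assumption on dominance, thresholds, mixing or dimension (Sections 6.1 and 6.2).
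- We prove that $2^{\Omega(1/\epsilon)}$ calls are necessary for every adaptive scheme. In contrast, $O(\epsilon^{-4})$ calls suffice to compete with rules that ignore style (Sections 6.3 and 6.4).
- For candidates who know the deployed rule, we determine exactly which fairness weights allow tickets to approach the Stackelberg optimum (Section 7).

## 2 Related Work

**Fairness in Algorithmic Hiring.** The setting, the use of employer-side rewrites and the resume outcome disparity come from Cohen et al. (2025). We know of no earlier guarantee that a ticket scheme attains the fairness–accuracy frontier of every instance. Treating fair classification as a game between a learner and an auditor is due to Agarwal et al. (2018) and Kearns et al. (2018). Their algorithms optimize over a hypothesis class through a learning oracle. Our benchmark is the set of all rules.

**Strategic Classification.** Hardt et al. (2016) introduced the Stackelberg model and proved hardness for general costs. Hu et al. (2019) and Milli et al. (2019) studied unequal ability to manipulate. Zhang et al. (2021) and Krishnaswamy et al. (2021) compute optimal truthful classifiers by minimum cut, in time polynomial in the number of types. Zhang et al. also prove NP-hardness when the revelation principle fails. Section 7 gives an unconditional black-box counterpart of this contrast and locates the transition.

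**Local Computation and Sampling.** Simulating an iterative algorithm around a single input is an established idea (Parnas and Ron, 2007). The closest algorithms to ours are the on-the-fly methods for stochastic programming of Cetin et al. (2025), with cost $\mathrm{poly}(1/\epsilon)^{\mathrm{poly}(1/\epsilon)}$ per decision, and of Zhang and Jaillet (2025), with cost $e^{O(1/\epsilon^2)}$ per stage for saddle-point problems. Their oracles differ from ours.

To obtain the optimal exponent for our problem, we combine optimistic learning (Rakhlin and Sridharan, 2013; Syrgkanis et al., 2015) with multilevel sampling (Giles, 2008; E et al., 2019). Charging sampling variance to the movement of the iterates is familiar from variance-reduced game solvers (Carmon et al., 2019; Alacaoglu and Malitsky, 2022). Our lower bound uses the fact that external fields weaken correlations on trees (Berger et al., 2005).

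## 3 Motivation: Rewrites That Remember Their Input

Suppose an LLM turns a rough resume $x$ into a polished resume $x'$, and turns $x'$ into a highly polished $x''$. Some candidates write $x$ and others write $x'$ unaided. Only privileged candidates use the LLM.

Fairness to the authors of $x$ requires equal treatment of $x$ and $x'$. Fairness to the authors of $x'$ requires equal treatment of $x'$ and $x''$. So the best fair decision on $x''$ depends on how qualified the authors of $x$ are, although none of them ever submits $x''$.

Polishing $x''$ further does not reveal this information. Neither does retraining the scorer on submitted resumes. The employer has to move backwards through the rewrites.

## 4 Model

Let $\mathcal X$ be a countable set of resumes. A candidate has an original resume $X\sim\mu$ and a label $Y\in\{0,1\}$. Write $q_y=\mathbb P(Y=y)>0$. Independently of $(X,Y)$, the candidate belongs to group $g\in[k]$ with probability $p_g$, where $k\ge2$. When $k=2$ we call the groups $P$ and $U$.

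The Hirer has a scorer $s:\mathcal X\to[0,1]$ that is correct on originals: $s(X)=\mathbb P(Y=1\mid X)$. It may be arbitrarily misleading about the author of a rewrite. For an imperfect scorer, the results hold with $Y$ defined as a Bernoulli$(s(X))$ variable. Accuracy then means agreement with the verdict that the scorer would have given without LLMs.

### 4.1 LLM Manipulation

A member of group $g$ with original $x$ submits $Z\sim C_g(x)$, where $C_g$ is an **arbitrary** Markov kernel. In Cohen et al. (2025), $C_g(x)$ is the law of the higher-scoring of $x$ and its rewrite $L_g(x)$. As in their model, the submission does not depend on the deployed rule. Section 7 drops this assumption.

A *rule* is a function $A:\mathcal X\to[0,1]$ giving the probability of accepting each submission. It does not see the group. Let
$$C_gA(x)=\mathbb E_{Z\sim C_g(x)}A(Z),\qquad \mathbf a_A(x)=(C_1A(x),\dots,C_kA(x)).$$

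**Definition 4.1.** The *disparity*, *value* and *payoff* of a rule are
$$\Delta(A)=\mathbb E\Big[\max_gC_gA(X)-\min_gC_gA(X)\Big],$$
$$\mathrm{Val}(A)=\mathbb E\Big[(2s(X)-1)\sum_gp_gC_gA(X)\Big],\qquad J(A)=\mathrm{Val}(A)-\Delta(A).$$

In terms of true and false positive rates, $\mathrm{Val}=q_1\mathrm{TPR}-q_0\mathrm{FPR}$, which is accuracy minus the constant $q_0$. For $k=2$, $\Delta(A)$ is the mean absolute resume outcome disparity of Cohen et al. The TPR gap between any two groups is at most $\Delta(A)/q_1$.

### 4.2 Hiring Schemes

Let $\pi$ be the law of $(X,G,Z)$ when $X\sim\mu$, the index $G$ is independent and uniform on $[k]$, and $Z\sim C_G(X)$. Let $\nu$ be the marginal law of $Z$.

**Definition 4.2 (Tickets).** A *forward ticket* at $(x,g)$ is a fresh sample from $C_g(x)$. A *return ticket* at $z$ is a fresh sample of $(X,G)$ from $\pi(\cdot\mid Z=z)$, or a fixed default answer if $\nu(z)=0$.

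**Definition 4.3.** An *$n$-call scheme* is a randomized algorithm that receives a submission, makes at most $n$ adaptive calls, and accepts or rejects. A call is a ticket, an evaluation of $s$, or a fresh draw of $(X,Y)$. The scheme may know $\mathcal X$ and the shares $p_g$. Its acceptance probabilities define a rule.

**Remark 1.** A return model can be trained without hiring labels or demographic data. The Hirer rewrites a corpus of originals with randomly chosen LLMs and learns to predict the original and the LLM from the output. Such a model will be imperfect, and our main theorem allows for this.

## 5 Disparities in Forward-Only Hiring

Call a scheme *forward-only* if it uses no return tickets. We also let it query the exact posteriors of the label and of the group given a submission. It therefore has a perfectly retrained scorer and an optimal LLM detector. This class contains the $n$-ticket scheme run with the privileged group's LLM, at any threshold.

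**Theorem 1.** *For every forward-only $n$-call scheme and every $\gamma>0$, there is a finite two-group instance in which some rule has $\Delta=0$ and $\mathrm{TPR}-\mathrm{FPR}=1/4$, while the scheme's rule satisfies*
$$\mathrm{TPR}-\mathrm{FPR}\le\tfrac32\Delta+\gamma.$$

*Proof sketch.* Take many copies of the chain in Section 3, half of them with better authors at the rough end. A forward-only scheme cannot distinguish the two kinds of chain at the polished end. Fairness then forces it to treat them alike everywhere. ∎

The LLM in this instance remembers its input, so there is no conflict with the theorems of Cohen et al.

## 6 Reaching the Frontier: The Round-Trip Scheme

### 6.1 The Round-Trip Scheme

We state the scheme in a form that also covers Section 7. Let a *type* $W\sim\mu$, from any countable set, take the place of $X$ in the definitions of $C_g$, $\pi$ and the tickets. Each type $w$ has:

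- a value vector $v(w)\in[-V,V]^k$, where $V\ge1$;
- a closed convex set $B(w)$ with $0\in B(w)\subseteq B_k:=\operatorname{conv}\{e_g-e_h:g,h\in[k]\}$.

Both are computable from $w$ with one scorer call. The payoff is
$$J(A)=\mathbb E\Big[\min_{b\in B(W)}\langle v(W)-b,\ \mathbf a_A(W)\rangle\Big].\tag{1}$$
Definition 4.1 is the case $W=X$, $v_g=p_g(2s-1)$, $B(w)=B_k$ and $V=1$.

The scheme places an *advocate* at each submission and an *auditor* at each type. The advocate chooses an acceptance probability. The auditor charges groups that are favored and subsidizes groups that are not. Each learns about the other by drawing tickets.

Given samplers for random vectors $D_1,\dots,D_t$, define the multilevel estimate
$$\mathrm{ML}_t(D)=\sum_{l=1}^t\big(\text{mean of }2^{t-l}\text{ fresh independent copies of }D_l\big).$$
Write $\Pi_K$ for Euclidean projection onto $K$.

> **Definition 6.1 (Round-Trip scheme).** Fix $T\ge1$ and $S=\lceil V^2T^2\rceil$.
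>
> **Advocate$(z,h)$.** Draw $S$ return tickets at $z$, and let $\hat v$ be the mean of $v_G(W)$. Set $a_0=\xi_0=0$. For $t=1,\dots,h$, set
> $$a_t=\Pi_{[0,1]}\Big(\tfrac15\Big[t\hat v-\sum_{r<t}\xi_r-\xi_{t-1}\Big]\Big),$$
> and, if $t<h$, set $\xi_t=\mathrm{ML}_t(D)$. To sample $D_l$, draw a return ticket $(W,G)$ at $z$, run Auditor$(W,l)$, and take coordinate $G$ of its $b_l-b_{l-1}$.
>
> **Auditor$(w,h)$.** Set $b_0=\zeta_0=0\in\mathbb R^k$. For $t=1,\dots,h$, set
> $$b_t=\Pi_{B(w)}\Big(\tfrac15\Big[\sum_{r<t}\zeta_r+\zeta_{t-1}\Big]\Big),$$
> and, if $t<h$, set $\zeta_t=\mathrm{ML}_t(E)$. To sample coordinate $g$ of $E_l$, draw a forward ticket $Z$ at $(w,g)$, run Advocate$(Z,l)$, and take its $a_l-a_{l-1}$.
>
> **Decision.** On submission $z$, run Advocate$(z,T)$ and accept with probability $\frac1T\sum_{t=1}^Ta_t$.

Every recursive call has a smaller horizon, so the procedure terminates.

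### 6.2 Guaranteed Optimality

Say that the Hirer's tickets have *error $\eta$* if both of the following laws of $(W,G,Z)$ are within total variation distance $\eta$ of $\pi$:

1. draw $W\sim\mu$ and a uniform $G$, then a forward ticket;
2. draw $Z\sim\nu$, then a return ticket.

This is an average-case condition. By Pinsker's inequality, a return model with excess log-loss $\ell$ meets the second requirement with $\eta=\sqrt{\ell/2}$.

**Theorem 2 (Main theorem).** *On every instance, the Round-Trip scheme makes at most $V^2T^2(2k+2)^T$ calls. With tickets of error $\eta$, its rule $A$ satisfies*
$$J(A)\ \ge\ \sup_{A^*:\mathcal X\to[0,1]}J(A^*)-\frac{6k}{T}-k(2V+11)\eta .$$

*Proof sketch.* Each player runs an optimistic learning algorithm. Its regret increases with the movement of its opponents and decreases with its own movement. The multilevel estimate bounds the sampling variance by the opponents' movement as well, at the cost of only a constant factor more calls per round. Forward and return tickets describe the same joint law $\pi$, so the movement terms cancel when we sum over all players. What remains is a total regret of $O(k)$. ∎

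The error $\eta$ is multiplied neither by the number of calls nor by the depth of the recursion. From now on we take $\eta=0$.

Varying the weights on true and false positives traces out the frontier.

**Corollary 1.** *Fix an instance of Section 4, any rule $A^*$, and $\epsilon,\gamma\in(0,1]$. There is a finite mixture of Round-Trip schemes, differing only in two scalar weights, whose rule $A$ satisfies*

1. $\mathrm{TPR}(A)\ge\mathrm{TPR}(A^*)-\gamma$,
2. $\mathrm{FPR}(A)\le\mathrm{FPR}(A^*)+\gamma$,
3. $\Delta(A)\le\Delta(A^*)+\epsilon$.

*It makes at most $(\gamma\min(q_0,q_1))^{-2}\,2^{O(k\log k/\epsilon)}$ calls per candidate.*

The weights are tuned to the population, as a threshold would be. The competitor $A^*$ may be the best rule with no false positives. It may also be the $n$-ticket scheme for any $n$, any Hirer LLM and any threshold. No constant-threshold condition is needed.

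### 6.3 The Number of Tickets Is Optimal

**Theorem 3.** *Let $n,d\ge1$. For every $n$-call scheme there is a finite two-group instance in which some rule has $\Delta=0$, $\mathrm{TPR}=3/4$ and $\mathrm{FPR}=1/4$, while the scheme's rule satisfies*
$$\mathrm{TPR}-\mathrm{FPR}\le4d\,\Delta+n4^{-d}.$$

*Proof sketch.* Arrange the submissions in $d+1$ layers and give each resume a hidden sign. Accuracy requires favoring positive signs in the first layer. Consecutive layers are equally noisy rewrites of the same originals, so fairness passes this preference from layer to layer *without attenuation*. The information that tickets carry about the sign, however, decays geometrically. ∎

Let $\mathrm{gap}(n)$ be the infimum, over $n$-call schemes, of the worst-case value of $\sup_{A^*}J(A^*)-J(A)$ over two-group instances, with $J$ as in Definition 4.1.

**Corollary 2.** $\mathrm{gap}(n)=\Theta(1/\log n)$. *Equivalently, $2^{\Theta(1/\epsilon)}$ calls are necessary and sufficient to be $\epsilon$-optimal.*

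### 6.4 Polynomially Many Tickets Match Rules That Ignore Style

The optimal rule in Theorem 3 is fair only on average over the LLM's randomness: it treats two rewrites of one resume differently. Rules that avoid this are much cheaper to compete with. Define
$$\kappa(A)^2=\mathbb E_\pi\operatorname{Var}(A(Z)\mid X).$$
In the model of Cohen et al., every rule that reads only the fundamental features has $\kappa=0$.

A *round trip* from $z$ is a return ticket followed by a forward ticket with a fresh uniform group. The *Walk scheme* has parameters $t,S\ge1$ and works as follows.

1. Take $t$ successive round trips from the submission, arriving at $z'$.
2. From $z'$, run $S$ independent walks, each consisting of $t$ round trips and one final return ticket $(X,G)$.
3. Accept if the mean of $kp_G(2s(X)-1)$ over these walks is positive.

**Theorem 4.** *The Walk scheme makes $O(St)$ calls. Its rule $A$ satisfies $\Delta(A)\le\sqrt{k/t}$ and, for every rule $A^*$,*
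$$\mathrm{Val}(A)\ge\mathrm{Val}(A^*)-k\sqrt t\,\kappa(A^*)-k/\sqrt S .$$
*In particular, $O(k^3/\epsilon^4)$ calls give disparity at most $\epsilon$ and accuracy within $\epsilon$ of every rule with $\kappa=0$.*

*Proof sketch.* A round trip is a step of a two-block Gibbs sampler, whose operator is positive semidefinite (Liu et al., 1994). Its powers reduce $\kappa$ at a universal rate and fix every rule with $\kappa=0$. ∎

The Hirer need not know which features are fundamental, and the walk need not mix.

## 7 Candidates Who Know the Deployed Rule

Now a candidate with original $X$ generates a menu $W=(Z_1,\dots,Z_k)$ of drafts, with $Z_1=X$, and submits a draft that maximizes $A$. In this section $k\ge 2$ is the menu size. The menu is independent of $Y$ given $X$, and its law is otherwise arbitrary. It can therefore encode any mixture of groups, LLMs and prompting budgets.

A forward ticket draws a menu. A return ticket at $z$ draws a menu and a uniform position $G$, conditioned on $Z_G=z$. For a fairness weight $\lambda\ge0$, the Hirer's payoff is
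$$J_\lambda(A)=\mathbb E\Big[(2s(X)-1)\max_jA(Z_j)\Big]-\lambda\,\mathbb E\Big[\max_jA(Z_j)-A(X)\Big].$$
The first term is accuracy under best responses, up to a constant. The second expectation is the gain from access to LLMs. If there are two groups and $U$ has no LLM, this gain is $p_P$ times the mean resume outcome disparity. The case $\lambda=0$ is ordinary strategic classification.

Let $\Gamma(\lambda)$ be the infimum, over all $n$ and all $n$-call schemes, of the worst-case gap $\sup_{A^*}J_\lambda(A^*)-J_\lambda(A)$.

**Theorem 5.** *For every $k\ge2$ and $\lambda\ge0$,*
$$\tfrac18(1-\lambda)_+\ \le\ \Gamma(\lambda)\ \le\ (1-\lambda)_+ .$$
*For $\lambda\ge1$, the Round-Trip scheme has gap at most $6k(1+\lambda)/T$ with at most $T^2(2k+2)^T$ calls.*

*Proof sketch.* If $\lambda\ge1$, the Hirer never profits from a successful manipulation, and the payoff has the form (1). If $\lambda<1$, it profits when a qualified candidate manipulates successfully. The problem then contains a hidden maximum cut, which no bounded number of calls can find. ∎

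Tickets can thus approach the Stackelberg optimum on every instance exactly when $\lambda\ge1$.

## 8 Discussion

Black-box access to LLMs can replace complete knowledge of them, provided that the access runs in both directions. The cost depends on the benchmark. It is polynomial for rules that ignore style and exponential for the whole frontier. Against fully informed candidates, no bounded cost suffices unless the Hirer gives enough weight to fairness.

The results have limits. The constants in Theorem 2 make it a statement about what is achievable, and the Walk scheme is the more plausible one to deploy. The Hirer needs approximate samplers for the candidates' behavior and for its reversal. Disparity is controlled on average over resumes, and a no-false-positives constraint is met only up to $\gamma$. Unlike the two-ticket scheme, our schemes may reject a submission whose own score is high. We report no experiments. It remains open whether polynomially many calls suffice in Theorem 5 when $\lambda\ge1$.

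## 9 Impact Statement

The fairness notion studied here concerns access to LLMs. It does not correct biases already present in the scorer or in the original resumes. A return ticket is a statistical guess and should not be treated as evidence of what a particular candidate wrote.

## Appendix A. Complete Proofs

### A.1 Proof of Theorem 1

Let $N>n$ be even, and fix signs $\sigma_1,\dots,\sigma_N\in\{\pm1\}$ summing to zero. Let $\phi$ be a uniformly random bijection from $[N]$ to a set $\mathcal Z$ of $N$ resumes. The population is uniform on $2N$ further resumes $x_j,x_j'$, and the groups have equal shares.

Group $U$ submits its original. The LLM of group $P$ maps $x_j\mapsto x_j'\mapsto\phi(j)\mapsto\phi(j)$. Set
$$s(x_j)=\tfrac14(1+\sigma_j),\qquad s(x_j')=\tfrac34,\qquad s(\phi(j))=1.$$
Scores increase along each chain, so privileged candidates submit the rewrite. Also $q_1=1/2$.

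For a rule $A$, write $(a_j,a_j',a_j'')$ for its values on chain $j$. With $j$ uniform,
$$\Delta=\tfrac12\mathbb E_j\big[|a'_j-a_j|+|a''_j-a'_j|\big],$$
$$\mathrm{TPR}-\mathrm{FPR}=\mathbb E_j\Big[\frac{a'_j+a''_j}4-\mathbb 1[\sigma_j=-1]\frac{a_j+a'_j}2\Big].$$
Accepting exactly the positive chains gives $\Delta=0$ and $\mathrm{TPR}-\mathrm{FPR}=1/4$.

In general, the last bracket equals $\frac12a''_j-\frac14(a''_j-a'_j)$ if $\sigma_j=1$. It equals $-\frac12a''_j+\frac12(a'_j-a_j)+\frac34(a''_j-a'_j)$ if $\sigma_j=-1$. Hence
$$\mathrm{TPR}-\mathrm{FPR}\le\tfrac12\mathbb E_j[\sigma_ja''_j]+\tfrac32\Delta .$$

The scorer, the population and both posteriors do not depend on $\phi$. So each call reveals at most one value of $\phi$. On input $z\in\mathcal Z$, the probability that some revealed value equals $z$ is at most $n/N$. Otherwise $\phi^{-1}(z)$ is conditionally uniform over the unqueried indices, whose mean sign is at most $n/(N-n)$. Thus
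$$\mathbb E_\phi\mathbb E_j[\sigma_ja''_j]\le \frac nN+\frac n{N-n}.$$
Take $N$ large and fix a bijection $\phi$ for which $\mathbb E_j[\sigma_ja_j'']$ is at most its mean. ∎

### A.2 Two lemmas

The first lemma is the optimistic regret bound of Syrgkanis et al. (2015). We include a proof in the form we need.

**Lemma 1.** *Let $K$ be a closed convex subset of a Euclidean space, with $0\in K$, and let $\theta>0$. Given vectors $g_0,\dots,g_T$, set $y_0=0$ and $y_t=\Pi_K(\theta[\sum_{r=1}^{t-1}g_r+g_{t-1}])$. Then for all $y\in K$,*
$$\sum_{t=1}^T\langle g_t,y-y_t\rangle\le\frac{\|y\|^2}{2\theta}+\theta\sum_{t=1}^T\|g_t-g_{t-1}\|^2-\frac1{4\theta}\sum_{t=1}^T\|y_t-y_{t-1}\|^2 .$$

*Proof.* Let $F_t(y)=\langle\sum_{r=1}^tg_r,y\rangle-\|y\|^2/(2\theta)$. Its maximizer over $K$ is $u_t=\Pi_K(\theta\sum_{r=1}^tg_r)$, and $y_t$ maximizes $F_{t-1}+\langle g_{t-1},\cdot\rangle$. By strong concavity,
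$$F_{t-1}(u_t)+\langle g_{t-1},u_t\rangle\le F_{t-1}(y_t)+\langle g_{t-1},y_t\rangle-\frac{\|u_t-y_t\|^2}{2\theta},$$
$$F_{t-1}(y_t)\le F_{t-1}(u_{t-1})-\frac{\|y_t-u_{t-1}\|^2}{2\theta}.$$
Combining these gives
$$F_t(u_t)-F_{t-1}(u_{t-1})\le\langle g_t,y_t\rangle+\langle g_t-g_{t-1},u_t-y_t\rangle-\frac{\|u_t-y_t\|^2+\|y_t-u_{t-1}\|^2}{2\theta}.$$
Projection is nonexpansive, so $\|u_t-y_t\|\le\theta\|g_t-g_{t-1}\|$. Sum over $t$, using $F_0(u_0)=0$ and $F_T(y)\le F_T(u_T)$. The claim follows from $u_0=y_0$ and
$$\|y_t-y_{t-1}\|^2\le2\|y_t-u_{t-1}\|^2+2\|u_{t-1}-y_{t-1}\|^2.\qquad∎$$

**Lemma 2.** *Let $D_1,\dots,D_T$ be square-integrable random vectors. Let $\xi_0=0$, and draw $\xi_t=\mathrm{ML}_t(D)$ independently for $t=1,\dots,T$. Then $\mathbb E\xi_t=\sum_{l\le t}\mathbb ED_l$ and*
$$\sum_{t=1}^T\mathbb E\|\xi_t-\xi_{t-1}\|^2\le5\sum_{l=1}^T\mathbb E\|D_l\|^2 .$$

*Proof.* The formula for the mean is immediate. Put $\tau_t=\mathbb E\|\xi_t-\mathbb E\xi_t\|^2$. Independence gives $\tau_t\le\sum_{l\le t}2^{l-t}\mathbb E\|D_l\|^2$, so $\sum_t\tau_t\le2\sum_l\mathbb E\|D_l\|^2$. Now sum the identity
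$$\mathbb E\|\xi_t-\xi_{t-1}\|^2=\|\mathbb ED_t\|^2+\tau_t+\tau_{t-1}.\qquad∎$$

### A.3 Proof of Theorem 2

**Number of calls.** Let $c_h$ be one plus the largest number of tickets used by either procedure with horizon $h$. Each $D_l$ or $E_l$ is sampled $\sum_{t=l}^{h-1}2^{t-l}<2^{h-l}$ times, so
$$c_h\le S+1+k\sum_{l=1}^{h-1}2^{h-l}c_l .$$
For $r=2k+2$ we have $k\sum_{l=1}^{h-1}2^{h-l}r^{l-1}=r^{h-1}-2^{h-1}$. Induction gives $c_h\le(S+1)r^{h-1}$. There is at most one scorer call per ticket. Since $S+1\le3V^2T^2$ and $r\ge6$, the total is at most $V^2T^2r^T$.

**Notation.** The law of the first $l$ iterates of either procedure is the same for every horizon $h\ge l$. We may therefore define $A_t(z)=\mathbb Ea_t$ for a run at $z$, and $\bar b_t(w)=\mathbb Eb_t\in B(w)$ for a run at $w$. The scheme's rule is $A=\frac1T\sum_{t=1}^TA_t$. For the analysis, let the runs also draw $\xi_T$ and $\zeta_T$. Define
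$$\alpha_t=k\,\mathbb E_{z\sim\nu}\mathbb E(a_t-a_{t-1})^2,\qquad\beta_t=\mathbb E_{w\sim\mu}\mathbb E\|b_t-b_{t-1}\|^2 .$$
For a rule $A'$ and a selection $b(w)\in B(w)$, let
$$\Phi(A',b)=\mathbb E_\mu\langle v-b,\mathbf a_{A'}\rangle=k\,\mathbb E_\pi\big[(v_G(W)-b_G(W))A'(Z)\big].$$
Then $J(A')=\min_b\Phi(A',b)$.

Let $\pi^{F}$ and $\pi^{R}$ be the laws generated with the Hirer's forward and return tickets. Replacing either by $\pi$ changes an expectation by at most $\eta$ times the length of the integrand's range. Elements of $B_k$ have coordinates in $[-1,1]$ and squared norm at most $2$.

**Advocates.** Fix a rule $A^*$. At each $z$, apply Lemma 1 with $\theta=1/5$, $g_t=\hat v-\xi_t$ and $y=A^*(z)$. Take expectations and use Lemma 2:
$$\sum_t\mathbb E\big[(\hat v-\xi_t)(A^*(z)-a_t)\big]\le\frac52+\sum_t\mathbb ED_t^2-\frac54\sum_t\mathbb E(a_t-a_{t-1})^2.\tag{2}$$
The estimate $\xi_t$ is independent of $a_t$. By telescoping, its mean is the expectation of $\bar b_{t,G}(W)$ over a return ticket at $z$. Replacing the displayed $\hat v$ by its mean changes each term on the left by at most $\mathbb E|\hat v-\mathbb E\hat v|\le V/\sqrt S\le1/T$.

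Multiply (2) by $k$ and average over $z\sim\nu$. The $t$-th term on the left is then at least
$$k\,\mathbb E_{\pi^R}\big[(v_G-\bar b_{t,G})(W)\,(A^*-A_t)(Z)\big]-\frac kT\ \ge\ \Phi(A^*,\bar b_t)-\Phi(A_t,\bar b_t)-2k(V+1)\eta-\frac kT .$$
On the right, $k\,\mathbb E_\nu\mathbb ED_t^2\le\beta_t+4k\eta$, because under $\pi$ the index $G$ is uniform and independent of $W$. Therefore
$$\sum_t\big[\Phi(A^*,\bar b_t)-\Phi(A_t,\bar b_t)\big]\le\frac{7k}2+\sum_t\beta_t-\frac54\sum_t\alpha_t+Tk(2V+6)\eta.\tag{3}$$

**Auditors.** Choose a selection $b^*$ with $\Phi(A,b^*)=J(A)$. At each $w$, Lemmas 1 and 2 give
$$\sum_t\mathbb E\langle\zeta_t,b^*(w)-b_t\rangle\le5+\sum_t\mathbb E\|E_t\|^2-\frac54\sum_t\mathbb E\|b_t-b_{t-1}\|^2 .$$
The estimate $\zeta_t$ is independent of $b_t$. Coordinate $g$ of its mean is the expectation of $A_t(Z)$ over a forward ticket at $(w,g)$. After averaging over $w\sim\mu$, the $t$-th term on the left is
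$$k\,\mathbb E_{\pi^F}\big[(b^*_G-\bar b_{t,G})(W)A_t(Z)\big]\ \ge\ \Phi(A_t,\bar b_t)-\Phi(A_t,b^*)-4k\eta .$$
Also $\mathbb E_\mu\mathbb E\|E_t\|^2\le\alpha_t+k\eta$. Therefore
$$\sum_t\big[\Phi(A_t,\bar b_t)-\Phi(A_t,b^*)\big]\le5+\sum_t\alpha_t-\frac54\sum_t\beta_t+5Tk\eta.\tag{4}$$

**Conclusion.** Add (3) and (4). The terms in $\alpha_t$ and $\beta_t$ have a nonpositive sum. Moreover $\Phi(A^*,\bar b_t)\ge J(A^*)$ for each $t$, and $\frac1T\sum_t\Phi(A_t,b^*)=J(A)$. Hence
$$J(A^*)-J(A)\le\frac{7k/2+5}{T}+k(2V+11)\eta .$$
Finally, $7k/2+5\le6k$ for $k\ge2$. ∎

### A.4 Proof of Corollary 1

Let $L=2/\gamma$ and $T=\lceil12k/\epsilon\rceil$. For $\omega=(\omega_1,\omega_0)\in[0,L]^2$, let $A_\omega$ be the Round-Trip rule for
$$v_g=p_g\Big(\omega_1\frac s{q_1}-\omega_0\frac{1-s}{q_0}\Big),\qquad B(w)=B_k,\qquad V=\frac L{\min(q_0,q_1)} .$$
Its payoff is $\omega_1\mathrm{TPR}-\omega_0\mathrm{FPR}-\Delta$. Put
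$$r(A)=\big(\mathrm{TPR}(A^*)-\mathrm{TPR}(A),\ \mathrm{FPR}(A)-\mathrm{FPR}(A^*)\big).$$
Theorem 2 gives the stated number of calls, together with
$$\Delta(A_\omega)+\langle\omega,r(A_\omega)\rangle\le\Delta(A^*)+\epsilon/2 .$$

Generate $\omega^1,\dots,\omega^H$ by the update in Lemma 1, with $K=[0,L]^2$, $\theta=H^{-1/2}$, $g_0=0$ and $g_i=r(A_{\omega^i})$. The regret is at most $(L^2+8)\sqrt H$, which is at most $H\epsilon/2$ for large $H$. Let $A$ be the uniform mixture of the rules $A_{\omega^i}$. Since $\Delta$ is convex and $r$ is affine,
$$\Delta(A)+\langle\omega,r(A)\rangle\le\Delta(A^*)+\epsilon\le2\qquad\text{for all }\omega\in[0,L]^2 .$$
Taking $\omega=(L,0)$, $(0,L)$ and $(0,0)$ proves the three claims. ∎

### A.5 Instances with hidden signs

A *signed instance* consists of a fixed number of blocks, each containing $N$ named resumes, with $N$ even. The signs $\sigma(x)\in\{\pm1\}$ are uniformly random subject to being balanced in each block. The population is a fixed mixture of uniform laws on blocks. Scores depend only on block and sign.

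A ticket at $x$ either has a deterministic answer independent of $\sigma$, or works as follows. It first draws a public *case*, with probabilities depending only on the block of $x$ and the kind of ticket. The case specifies a target block and a correlation $\rho\in[-1,1]$. The ticket then returns $x'$ in that block with probability $(1+\rho\sigma(x)\sigma(x'))/N$.

The corresponding *forest model* answers calls as follows.

- The input is a root.
- Each nontrivial ticket creates a child with a uniformly random unused name in the target block. Its sign agrees with its parent's with probability $(1+\rho)/2$.
- A population draw creates a new root with a uniformly random unused name in the selected block and a fair sign.
- A call at an unused name first makes that name a new root with a fair sign.

**Lemma 3.** *Fix an $n$-call scheme, an input and the sign of that input. The transcripts in the signed instance and in the forest model are within total variation distance $O((n+1)^2/N)$, with an absolute implied constant.*

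*Proof.* At most $2n+1$ names are used, and we may assume that $N$ exceeds a large multiple of this number. The likelihood of a partial transcript depends on $\sigma$ only through the signs of the used names. Given the transcript and those signs, $\sigma$ is therefore uniform among the consistent balanced assignments.

It follows that an unused name has a sign within $O((n+1)/N)$ of fair. A ticket or population draw hits a used name with probability $O((n+1)/N)$. Otherwise, by symmetry, its name is uniform among the unused names of its block and independent of its sign. Coupling the two processes one call at a time proves the lemma. ∎

### A.6 Proofs of Theorem 3 and Corollary 2

**The instance.** Take blocks of originals $\mathcal O_0,\dots,\mathcal O_d$ and blocks of rewrites $\mathcal R_0,\dots,\mathcal R_d$. The groups have equal shares.

| Block | Mass | Score | $C_U$ maps to | $C_P$ maps to | Correlation |
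|---|---|---|---|---|---|
| $\mathcal O_0$ | $1/2$ | $(1+\sigma)/2$ | $\mathcal R_0$ | $\mathcal R_0$ | $1$ |
| $\mathcal O_i$, $i\ge1$ | $1/(2d)$ | $1/2$ | $\mathcal R_{i-1}$ | $\mathcal R_i$ | $1/2$ |

Rewrites have score $1$ and are fixed by both kernels. Thus candidates submit a highest-scoring version. Because signs are balanced, Bayes' rule shows that a return ticket picks its block and group independently of signs, and has the same correlation as the corresponding forward ticket. So this is a signed instance.

The rule that accepts exactly the positive resumes has $\Delta=0$, $\mathrm{TPR}=3/4$ and $\mathrm{FPR}=1/4$.

**Fairness propagates the sign.** For any rule $A$, let $m_i$ be its mean on the positive half of $\mathcal R_i$ minus its mean on the negative half. Then
$$\mathrm{TPR}-\mathrm{FPR}=2\,\mathrm{Val}=m_0/2.$$
For $x$ uniform on $\mathcal O_i$ with $i\ge1$,
$$\mathbb E|C_UA(x)-C_PA(x)|\ge\mathbb E\big[\sigma(x)(C_UA(x)-C_PA(x))\big]=\frac{m_{i-1}-m_i}4 .$$
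Summing over $i$ gives $\Delta\ge(m_0-m_d)/(8d)$. Equivalently,
$$\mathrm{TPR}-\mathrm{FPR}\le4d\,\Delta+m_d/2.\tag{5}$$

**Tickets reveal little about the sign.** Work in the forest model with an input in $\mathcal R_d$. Reveal to the scheme the sign of every node in $\mathcal O_0\cup\mathcal R_0$ when it is created. All other parts of an answer have conditional laws that do not depend on hidden signs. Given a partial transcript, the signs therefore follow the Markov process on the explored forest, conditioned on the revealed signs. Adaptivity does not alter this, because the scheme's choices depend only on the transcript and its own coins.

Consider a sign that is about to be revealed. Its conditional law does not depend on the input's sign if the node lies in another tree, or if its path to the input passes through a previously revealed node. Otherwise that path has at least $2d$ edges, all with correlation $1/2$.

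Under the conditional law, the signs along this path form a Markov chain. For a node on the path other than the input, let $h_+$ and $h_-$ be the probabilities of the previously revealed signs in its subtree, given that its own sign is positive or negative. These are not both zero. Changing its parent's sign from negative to positive raises the probability that it is positive by
$$\frac{3h_+}{3h_++h_-}-\frac{h_+}{h_++3h_-}=\frac{8h_+h_-}{3h_+^2+10h_+h_-+3h_-^2}\in\big[0,\tfrac12\big].$$
For a two-state chain, these differences multiply along the path. So the input's sign changes the law of the newly revealed sign by at most $4^{-d}$ in total variation.

Each call adds at most one node to the input's tree. Hence the runs with positive and negative inputs can be coupled to agree with probability at least $1-n4^{-d}$. Lemma 3 gives
$$\mathbb E_\sigma m_d\le n4^{-d}+O(n^2/N).$$
For large $N$, some $\sigma$ has $m_d\le2n4^{-d}$. Substituting in (5) proves Theorem 3. ∎

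**Corollary 2.** Theorem 2 gives $\mathrm{gap}(n)\le12/T$ whenever $T^26^T\le n$.

For the converse, take $d=\lceil\log_4(4n)\rceil$ in the instance above, so that $m_d\le1/2$. The fair rule has $J=1/4$. Since $m_0\le1$, the scheme has
$$J\le\frac{m_0}4-\frac{m_0-m_d}{8d}\le\frac14-\frac{1-m_d}{8d}\le\frac14-\frac1{16d}.\qquad∎$$

### A.7 Proof of Theorem 4

Let $M$ be the round-trip operator on $L^2(\nu)$, and let $\bar C=\frac1k\sum_gC_g$. Then
$$\langle f,Mf'\rangle=\mathbb E[\bar Cf(X)\,\bar Cf'(X)].$$
Hence $M$ is self-adjoint with spectrum in $[0,1]$, and $\kappa(f)^2=\langle f,(I-M)f\rangle$. Let $h(z')$ be the probability of acceptance after reaching $z'$. The scheme's rule is $A=M^th$.

**Disparity.** The spectral theorem gives $\kappa(A)^2\le\max_{r\in[0,1]}r^{2t}(1-r)\le1/(2t)$. For each $x$,
$$\big(\max_gC_gA(x)-\min_gC_gA(x)\big)^2\le2\sum_g\big(C_gA(x)-\bar CA(x)\big)^2\le2k\operatorname{Var}(A(Z)\mid X=x).$$
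So $\Delta(A)\le\sqrt{2k}\,\kappa(A)\le\sqrt{k/t}$.

**Value.** Let $u(z)=\mathbb E_\pi[kp_G(2s(X)-1)\mid Z=z]$. Then $\mathrm{Val}(f)=\langle u,f\rangle$ and $|u|\le k$. The empirical mean $\hat u$ computed at $z'$ has expectation $M^tu(z')$ and standard deviation at most $k/\sqrt S$.

Every real $c$ satisfies $c\,\mathbb 1[\hat u>0]\ge c_+-|\hat u-c|$. Applying this with $c=M^tu(z')$ gives
$$\mathrm{Val}(A)=\langle M^tu,h\rangle\ge\mathbb E_\nu(M^tu)_+-\frac k{\sqrt S}\ge\langle u,M^tA^*\rangle-\frac k{\sqrt S}.$$
Finally, $(1-r^t)^2\le t(1-r)$ on $[0,1]$, so $\|A^*-M^tA^*\|\le\sqrt t\,\kappa(A^*)$. The Cauchy–Schwarz inequality proves the value bound. For the last claim, take $t=\lceil k/\epsilon^2\rceil$ and $S=\lceil k^2/\epsilon^2\rceil$. ∎

### A.8 Proof of Theorem 5

**Upper bound.** Write $u=2s(X)-1\in[-1,1]$. Then
$$J_\lambda(A)=\mathbb E\Big[uA(Z_1)-(\lambda-u)\max_j\big(A(Z_j)-A(Z_1)\big)\Big].$$
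Suppose $\lambda\ge1$. Take the menu as the type, let $C_j(w)$ be the point mass at its $j$-th entry, and set
$$v(w)=\frac{u\,e_1}{1+\lambda},\qquad B(w)=\frac{\lambda-u}{1+\lambda}\operatorname{conv}\{e_j-e_1:j\in[k]\}.$$
The scalar multiplying the convex hull lies in $[0,1]$, so $0\in B(w)\subseteq B_k$. The payoff (1) equals $J_\lambda/(1+\lambda)$, and Theorem 2 gives gap $6k(1+\lambda)/T$.

For $\lambda<1$ we have $J_1\le J_\lambda\le J_1+1-\lambda$. The scheme designed for $J_1$ therefore has gap at most $1-\lambda+12k/T$. Let $T\to\infty$ in both cases.

**Lower bound.** Let $\lambda<1$. Take two signed blocks of mass $1/2$ each: a qualified block $\mathcal Q$ with score $1$, and an unqualified block $\mathcal N$ with score $0$. The menu is $(X,Z,\dots,Z)$. The rewrite $Z$ lies in $\mathcal Q$, with correlation $-1$ if $X\in\mathcal Q$ and correlation $+1$ if $X\in\mathcal N$.

A return ticket reveals a position and one other resume. By balance, the position and the block of that resume have a law independent of signs. So Lemma 3 applies.

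The rule that accepts positive resumes hires all qualified candidates, half of them through manipulation. It hires half of the unqualified candidates, none through manipulation. Its payoff is
$$\tfrac12\big(1-\tfrac\lambda2\big)-\tfrac14=\frac{1-\lambda}4 .$$

Now fix an $n$-call scheme, let $A_\sigma$ be its rule, and let $N\to\infty$. In the forest model, no answer depends on any sign. That model is within $O((n+1)^2/N)$ of one in which newly sampled names are independent and uniform in their blocks. Let $A_0(z)$ be the acceptance probability in this last model.

Apply Lemma 3 to one run at $z$, and then to two independent runs at $z$, viewed as a single $2n$-call scheme. Uniformly in $z$,
$$\mathbb E_\sigma A_\sigma(z)=A_0(z)+o(1),\qquad\mathbb E_\sigma A_\sigma(z)^2=A_0(z)^2+o(1).$$
Hence $\mathbb E_\sigma|A_\sigma(z)-A_0(z)|=o(1)$. The marginal laws of $X$ and $Z$ do not depend on $\sigma$, so replacing $A_\sigma$ by $A_0$ changes the expected payoff by $o(1)$.

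Let $\bar a$ be the mean of $A_0$ on $\mathcal Q$. Unqualified candidates are hired with probability at least $\bar a$, so they contribute at most $-\bar a/2$. Qualified candidates contribute
$$\tfrac12\Big[\bar a+(1-\lambda)\,\mathbb E\big[(A_0(Z)-A_0(X))_+\mid X\in\mathcal Q\big]\Big].$$
After averaging over $\sigma$, the pair $(X,Z)$ here is a uniform pair of distinct elements of $\mathcal Q$. Since $(a'-a)_+\le a'(1-a)$ for $a,a'\in[0,1]$, the conditional expectation is at most $\bar a(1-\bar a)+o(1)\le\frac14+o(1)$.

The scheme's expected payoff is therefore at most $(1-\lambda)/8+o(1)$. For some $\sigma$, its gap is at least $(1-\lambda)/8-o(1)$. This holds for every $n$, so $\Gamma(\lambda)\ge(1-\lambda)/8$. ∎
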